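# Asymptotic Normality of Robust Additive Envelopment with Many Independent Inputs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the frontier estimator that envelops the log-outputs by the additive, increasing and concave function of least area, subject to a bound on its slopes. We assume that the $p$ inputs are independent and uniform, and that the log-frontier is additive with smooth, strictly concave components. Log-inefficiency is independent of the inputs, and its distribution function behaves like $\lambda t^\alpha$ near zero, with $\alpha\ge1$. For components of unit size, we prove that if $p\to\infty$, however slowly, and $p=o(n^{4/5})$, then the error at a randomly drawn input is asymptotically normal. Its standard deviation is an explicit constant times $(p^{5/4}/n)^{2/(2\alpha+1)}$. The ratio of bias to standard deviation depends only on $\alpha$, and is about $-1.09$ when $\alpha=1$. A second step removes the bias and gives intervals with asymptotically exact average coverage, without knowledge of $\alpha$, $\lambda$ or the curvature. A trimmed version keeps these properties under a growing number of adversarial outliers in both inputs and outputs. The rate is minimax for gamma log-inefficiency with $1\le\alpha<2$.

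Keywords: *additivity, concavity, data envelopment analysis, outliers, universality.*

## 1. INTRODUCTION

A production frontier $\rho(\mathbf x)$ is the largest output attainable from inputs $\mathbf x\in\mathbb R_+^p$. A firm observed at $(\mathbf X_i,Y_i)$ has efficiency $R_i=Y_i/\rho(\mathbf X_i)\le1$. From a sample of $n$ firms, one would like to recover $\rho$ and the $R_i$, with a statement of accuracy, even when the inputs are numerous and some records are wrong.

One family of methods envelops the data. Data Envelopment Analysis (DEA; Charnes et al., 1978) takes the smallest increasing concave function above the observations. When the density of the data is positive at the frontier, its error has order $n^{-2/(p+2)}$ and a non-Gaussian limit law (Gijbels et al., 1999; Kneip et al., 2008). Boundary regression covers other tail behaviours (Jirak et al., 2014; Selk et al., 2020), and intermediate order statistics yield normal limits (Daouia et al., 2010). These results concern a fixed number of inputs.

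A second family estimates a conditional moment or quantile and then moves it to the frontier (Martins-Filho and Yao, 2007; Fang et al., 2022). Our starting point is the two-step method of Chen et al. (2023). They show that additivity gives a rate whose exponent is free of $p$. Building on Mammen and Yu (2007), they derive the limit law for additive increasing frontiers, and they use an additive concave fit in their application. Three issues remain.

(i) Their shape-constrained regression step has rate $n^{-1/3}$ or $n^{-2/5}$, even when the frontier is sharp enough for one-input DEA to attain $n^{-2/3}$.

(ii) The number of inputs is fixed, and the limit laws involve unknown derivatives of the frontier.

(iii) Outliers may affect only the outputs, and must be bounded.

Chen et al. (2023) name many predictors and outlying inputs among their open directions. We address the three issues by imposing additivity on the envelope itself, in a model with independent uniform inputs and efficiency independent of the inputs.

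Our main result is that this envelope, although determined by extreme observations, has a *normal* error at a randomly drawn input once $p$ diverges. We find its bias and variance exactly. Their relation depends on nothing but the tail index $\alpha$, so three envelopes fitted to nested subsamples suffice for inference. For $\alpha=1$ and components of unit size, the error has order $p^{5/6}n^{-2/3}$, and $o(p^{5/6}n^{1/3})$ arbitrary outliers can be tolerated. This error is $p^{1/3}$ times that of a sum of $p$ independent centred one-input errors, and under exponential log-inefficiency no estimator can avoid that factor in the worst case. To our knowledge, this is the first limit law for a nonparametric envelopment estimator with a diverging number of inputs.

Work on additive mean regression, whether shape-constrained (Guntuboyina and Sen, 2018) or of growing dimension (Ferrere et al., 2026; Jirak et al., 2026), does not cover envelopes. Technically, the closest results concern Gaussian designs. They include the perceptron capacity problem (Gardner, 1988; Stojnic, 2013) and exact risk under convex constraints (Thrampoulidis et al., 2015; Han, 2022). From them we take the use of Gordon's (1985) inequality. We pass to a Gaussian design by Lindeberg's method, as in Chatterjee (2006) and Montanari and Saeed (2022).

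Two obstacles have to be overcome. First, many candidate frontiers are dominated by a few inputs or by narrow spikes, and Gaussian approximation fails for them. Second, approximation controls only the proportion of violated constraints, whereas an envelope must satisfy all of them. Our solution to the second adapts the multi-stage majority rule of Kim and Roche (1998).

Section 2 defines the estimator, Section 3 states the theory and Section 4 concludes. The proofs follow the references.

## 2. ADDITIVE ENVELOPMENT IN TWO STEPS

### 2.1. The model

Fix $L>0$. Let $\mathcal F$ be the class of concave, nondecreasing, $L$-Lipschitz functions on $[0,1]$ with integral zero. The model is
$$Y_i=\rho(\mathbf X_i)R_i,\qquad \log\rho(\mathbf x)=\mu+\gamma\sum_{j=1}^pf_j(x_j),\qquad f_j\in\mathcal F. \tag{2.1}$$
This is a nonparametric version of the Cobb–Douglas technology. The factor $\gamma\in(0,1]$ sets the size of a component. The two natural choices are $\gamma=1$ and $\gamma=1/p$, the second of which keeps the range of $\log\rho$ bounded. All of $p,\gamma,\mu$ and the $f_j$ may depend on $n$. The slope bound $\gamma L$ is taken as known.

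### 2.2. The estimation procedures

*2.2.1. The envelope.* For an integer $0\le k<n$, let $(\hat\mu,\hat f_1,\dots,\hat f_p)$ be any solution of
$$\text{minimize } a\ \text{ over } a\in\mathbb R,\ g_j\in\mathcal F,\quad\text{s.t.}\quad \#\Big\{i:\log Y_i>a+\gamma\sum_jg_j(X_{ij})\Big\}\le k. \tag{2.2}$$
Set $\log\hat\rho(\mathbf x)=\hat\mu+\gamma\sum_j\hat f_j(x_j)$.

For $k=0$, the components can be taken piecewise linear, and (2.2) is a linear program in the tradition of Aigner and Chu (1968). Leaving $k$ observations uncovered follows Timmer (1971), and makes the program combinatorial.

*2.2.2. The shift.* Let $Z\sim N(0,1)$. For $\alpha\ge1$, define
$$m_\alpha(c)=E(Z+c)_+^{\alpha+2},\qquad c_\alpha=\arg\max_{c>0}\ c\,m_\alpha(c)^{-2/(2\alpha+1)}.$$
The maximizer is unique by Lemma S5. Numerically, $c_1\approx1.09$ and $c_2\approx1.85$.

Let $\hat\mu_1,\hat\mu_2,\hat\mu_4$ be the optimal values of (2.2) for the first $n$, $\lfloor n/2\rfloor$ and $\lfloor n/4\rfloor$ observations. Put
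$$\hat q=\frac{\hat\mu_2-\hat\mu_4}{\hat\mu_1-\hat\mu_2},\qquad \hat\alpha=\max\Big\{1,\frac1{\log_2\hat q}-\frac12\Big\},\qquad \hat\beta=\frac{\hat\mu_1-\hat\mu_2}{\hat q-1},\qquad \hat\sigma=\frac{\hat\beta}{c_{\hat\alpha}}.$$
These quantities may be defined arbitrarily unless $1<\hat q<\infty$. The two-step estimator is $e^{\hat\beta}\hat\rho$. Subsamples have been used to remove the bias of DEA by Kneip et al. (2015), and to estimate an unknown rate by Bertail et al. (1999). Here they also deliver the standard deviation.

## 3. THEORY

### 3.1. General assumptions

**Assumption A1.** The pairs $(\mathbf X_i,R_i)$ are i.i.d., $\mathbf X_i$ is uniform on $[0,1]^p$ and independent of $R_i\in(0,1]$, and (2.1) holds.

**Assumption A2.** The distribution function $F$ of $-\log R_i$ does not depend on $n$. Moreover, $F(t)/t^\alpha\to\lambda$ as $t\downarrow0$, for some $\alpha\ge1$ and $\lambda\in(0,\infty)$.

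Exponential and half-normal inefficiencies have $\alpha=1$. A Beta$(a,b)$ efficiency has $\alpha=b$. Define
$$\delta=\Big(\frac{\gamma^{1/2}p^{5/4}}{\lambda n}\Big)^{2/(2\alpha+1)},\qquad h=\Big(\frac{\delta}{\gamma\sqrt p}\Big)^{1/2},\qquad N=\frac ph=\lambda n\delta^\alpha .$$
Here $\delta$ is the order of the error, $h$ is an implicit bandwidth, and $N$ is roughly the number of firms within $\delta$ of the frontier.

**Assumption A3.** As $n\to\infty$, we have $p\to\infty$, $\delta\to0$ and $h\to0$.

For $\gamma=1$, this means $p\to\infty$ with $p=o(n^{4/5})$. For $\gamma=1/p$, it means $p\to\infty$ with $p=o(n^{2/(2+\alpha)})$.

**Assumption A4.** The estimator uses $k=o(N)$. At most $k$ of the pairs $(\mathbf X_i,Y_i)$ have been replaced by points of $[0,1]^p\times(0,\infty)$, which may be chosen after seeing the sample. The case $k=0$ is included.

**Assumption A5.** All $f_j$ lie in a fixed set $\mathcal F_0\subset\mathcal F$ that is compact in $C^2[0,1]$. Its members satisfy $0<f'<L$ and $f''<0$ on $[0,1]$.

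### 3.2. Asymptotic characterization

Let $\mathbb W$ be a two-sided Brownian motion, and let $\mathbb Y(t)=\int_0^t\mathbb W+t^4$. By Groeneboom et al. (2001a), there is an almost surely unique function $H\ge\mathbb Y$ with $H''$ convex and $\int(H-\mathbb Y)\,dH'''=0$. This is the invelope process. Put $v_0=24^{-2/5}E\{H''(0)^2\}$, which is finite and positive by Lemma S2, and
$$\kappa_n=\frac{v_0}p\sum_{j=1}^p\int_0^1|f_j''|^{2/5},\qquad \sigma_n=\delta\,\bigg\{\frac{8(\alpha+1)(\alpha+2)\,\kappa_n^{5/4}}{9\,m_\alpha(c_\alpha)}\bigg\}^{2/(2\alpha+1)}.$$

**THEOREM 3.1.** *Suppose that Assumptions A1–A5 hold. Let $\mathbf X$ be uniform on $[0,1]^p$ and independent of the data. Then the conditional law, given the data, of*
$$\frac{\log\hat\rho(\mathbf X)-\log\rho(\mathbf X)}{\sigma_n}$$
*converges in probability to $N(-c_\alpha,1)$ in the Wasserstein-1 distance. In particular, $(\hat\mu-\mu)/\sigma_n\xrightarrow{p}-c_\alpha$. The empirical distribution of the same errors at $\mathbf X_1,\dots,\mathbf X_n$ converges weakly, in probability, to the same limit.*

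Thus, when $\alpha=1$, the envelope lies below the true frontier on about 86% of the input space, whatever the components are.

**COROLLARY 3.1.** *Under Assumptions A1–A5, we have $\hat\alpha\xrightarrow{p}\alpha$, $\hat\beta/\sigma_n\xrightarrow{p}c_\alpha$ and $\hat\sigma/\sigma_n\xrightarrow{p}1$. For every $z>0$, the volume of*
$$\big\{\mathbf x:|\log\hat\rho(\mathbf x)+\hat\beta-\log\rho(\mathbf x)|\le z\hat\sigma\big\}$$
*converges in probability to $P(|Z|\le z)$. So does the proportion of firms whose $\log R_i$ lies within $z\hat\sigma$ of $\log\{Y_i/\hat\rho(\mathbf X_i)\}-\hat\beta$.*

*Minimax bounds.* The rate itself does not require Assumption A5.

**THEOREM 3.2.** *Suppose that Assumptions A1–A4 hold.*

*(a) There is a constant $C$ such that $P(\int|\log\hat\rho-\log\rho|>C\delta)\to0$, uniformly over $f_1,\dots,f_p\in\mathcal F$.*

*(b) Suppose that $F$ is a gamma law with shape $\alpha\in[1,2)$. Then there is $c>0$ such that, for large $n$ and even without outliers, every estimator $\tilde\rho$ satisfies*
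$$\sup_{f_1,\dots,f_p\in\mathcal F}P\Big(\int|\log\tilde\rho-\log\rho|\ge c\delta\Big)\ge\frac12 .$$

*A comparison with regression rates.* Let $\gamma=1$. A sum of $p$ independent centred errors of the regression order $n^{-2/5}$ has order $(p^{5/4}/n)^{2/5}$. The envelope's error is of smaller order when $\alpha<2$, of the same order when $\alpha=2$, and of larger order when $\alpha>2$.

## 4. CONCLUSION

With many independent inputs, additive envelopment has a Gaussian error whose bias and variance can be read off from three envelopes. The result has several limits. The coverage is an average over inputs or firms, and we make no claim at a prescribed $\mathbf x$. We give no bound on the normal approximation at a given $p$. Dependent inputs, efficiency that depends on the inputs, and fast algorithms for $k>0$ are not covered.

# Supplementary Materials

## S1. PROOFS

Proposition S1 constructs a low envelope. Proposition S2 gives an inequality that every near-envelope must satisfy. Together they force equality in Jensen's inequality, and this yields the normal limit.

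### S1.1. Notation and standard tools

Constants $C,c>0$ do not depend on $n$. We write $x_-=\max(-x,0)$, and $|\cdot|$ also denotes Lebesgue measure and the Euclidean norm. Under Assumption A5, we pass to subsequences and assume that $\kappa_n\to\kappa\in(0,\infty)$. Put
$$\omega(r)=\tfrac43\kappa^{5/8}r^{3/4},\qquad B=\tfrac89(\alpha+1)(\alpha+2)\kappa^{5/4}.$$

Every candidate in (2.2) has the form $\log\rho+\delta D$, where
$$D(\mathbf x)=b+\Delta(\mathbf x),\qquad \Delta(\mathbf x)=\sum_j\Delta_j(x_j),\qquad \Delta_j\in\mathcal D_j:=\frac{\mathcal F-f_j}{\sqrt p\,h^2}.$$
The set $\mathcal D=\prod_j\mathcal D_j$ is compact and convex, and contains $0$. Let $\|\cdot\|$ be the $L_2$ norm, and let $\|\Delta\|_*=\sqrt p\max_j\|\Delta_j\|_\infty\ge\|\Delta\|$.

From now on, $(\mathbf X_i,R_i)$ denotes the uncontaminated sample, and $u_i=-(\log R_i)/\delta$. We say that $D$ *violates* row $i$ if $u_i+D(\mathbf X_i)<0$. By Assumption A2, for every $t\ge0$,
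$$\frac nNP(u_i\le t)\to t^\alpha,\qquad \frac nNP(u_i\le t)\le Ct^\alpha. \tag{S.1}$$
We also use the identity
$$\int_0^\infty(y+t)_-^2\,d(t^\alpha)=\frac{2\,y_-^{\alpha+2}}{(\alpha+1)(\alpha+2)}. \tag{S.2}$$

The sup-norm entropy of $\mathcal F$ at radius $t$ is at most $Ct^{-1/2}$ (Bronshtein, 1976). Hence every subset of $\mathcal D$ contains an $\varepsilon$-net for $\|\cdot\|_*$ with at most $\exp(CN\varepsilon^{-1/2})$ elements.

Let $W(\Delta)=\sum_j\int\Delta_j\,d\mathbb B_j$, where the $\mathbb B_j$ are independent Brownian bridges. Dudley's bound gives
$$E\sup\{W(d):d\in\mathcal D-\mathcal D,\ \|d\|\le r\}\le Cr^{3/4}\sqrt N. \tag{S.3}$$
By Gaussian concentration, the supremum of $W$ over any subset of such a ball is within $O_p(1)$ of its mean. See Ledoux and Talagrand (1991) for these facts, and for symmetrization, contraction and Chevet's inequality.

We use Gordon's inequality in the following form (Gordon, 1985; Thrampoulidis et al., 2015). Let $W_1,\dots,W_m$ be copies of $W$ and let $Z_1,\dots,Z_m$ be standard normal, with all of these and $W$ independent. Let $\Delta$ range over a subset of $\mathcal D$ on which $\|\Delta\|\le r$, and let $v$ range over $[0,M]^m$. For $y\in\mathbb R^m$, put
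$$A=\sum_iv_i\{y_i+W_i(\Delta)\},\qquad A'=\sum_iv_i(y_i+\|\Delta\|Z_i)+|v|W(\Delta).$$
Then
$$E\inf_v\sup_\Delta A\ge E\inf_v\sup_\Delta A'-rM\sqrt m,\qquad E\sup_\Delta\inf_vA\le E\sup_\Delta\inf_vA'+rM\sqrt m. \tag{S.4}$$

Finally, fix a nonzero $\chi\in C^2(\mathbb R)$ that is supported in $[0,1]$, antisymmetric about $1/2$ and bounded by 1. Let $J=\lceil1/h\rceil$, and let $\chi_l(x)=\chi(Jx-l)$ for $0\le l<J$. If $f\in\mathcal F_0$ and $a>0$ is small, then $f+ah^2\sum_ls_l\chi_l\in\mathcal F$ for all $s_l\in[-1,1]$.

### S1.2. Auxiliary lemmas

The first lemma is a concave analogue of Lipschitz truncation (Acerbi and Fusco, 1984).

**LEMMA S1.** *For $\Delta_j\in\mathcal D_j$ and $t>0$, there is a function $\Delta_j^t$ such that*
$$\Delta_j^t-\textstyle\int\Delta_j^t\in\mathcal D_j,\qquad \|\Delta_j^t\|_\infty\le4t,\qquad |\{\Delta_j^t\ne\Delta_j\}|\le5\,|\{|\Delta_j|>t\}|.$$

*Proof.* By scaling, consider $\phi=g-f$ with $f,g\in\mathcal F$, and let $E=\{|\phi|>t\}$. Call a differentiability point $x\notin E$ of $g$ *regular* if the tangent $\ell_x$ to $g$ satisfies $\ell_x\ge f-4t$ on $[0,1]$. The function
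$$\bar g=(f+t)\wedge\inf_{x\text{ regular}}\ell_x$$
is concave with slopes in $[0,L]$. It lies between $f-4t$ and $f+t$, and it equals $g$ at regular points.

Suppose that a differentiability point $x\notin E$ is not regular, and choose $x'$ with $(\ell_x-f)(x')<-4t$. The function $\ell_x-f$ is convex, dominates $\phi$, and is at most $t$ at $x$. Hence $\phi<-t$ on the half of the segment from $x$ to $x'$ nearest $x'$. The union of all intervals that lie at least half in $E$ has measure at most $4|E|$, because every finite family of intervals has a subcover of overlap two. Take $\bar g-f$. □

The next proof follows the knot method of Mammen (1991) and Groeneboom et al. (2001b).

**LEMMA S2.** *Let $\tilde\phi$ maximize $\varsigma\int\phi\,d\mathbb B-\frac12\|\phi\|^2$ over $\mathcal F-f$, where $\mathbb B$ is a Brownian bridge. Then $0<v_0<\infty$. As $\varsigma\to0$, uniformly over $f\in\mathcal F_0$,*
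$$E\Big(\varsigma^{-8/5}\|\tilde\phi\|^2\Big)\to v_0\!\int|f''|^{2/5},\qquad E\Big(\varsigma^{-3/5}\!\int\tilde\phi\,d\mathbb B\Big)\to\frac43v_0\!\int|f''|^{2/5}.$$
*Both variables in parentheses have bounded second moments. Moreover,*
$$\lim_{T\to\infty}\limsup_{\varsigma\to0}\sup_{f\in\mathcal F_0}\ \varsigma^{-8/5}E\int\tilde\phi^2\,1\{|\tilde\phi|>T\varsigma^{4/5}\}=0. \tag{S.5}$$

*Proof.* Put $w=\varsigma^{2/5}$.

*Global bound.* Let $\Xi=\sup\{\int\phi\,d\mathbb B:\phi\in\mathcal F-f,\ \|\phi\|\le w^2\}$. By Dudley's bound and concentration, $w^{-3/2}\Xi$ has bounded moments, and is at most $C$ with probability at least $1-e^{-1/w}$. Convexity of the class gives
$$\tfrac12\|\tilde\phi\|^2\le\varsigma\int\tilde\phi\,d\mathbb B\le\varsigma\,\Xi\,(1+\|\tilde\phi\|/w^2).$$
Thus $\|\tilde\phi\|\le w^2+4w^{1/2}\Xi$, which proves the claim on second moments.

Since $\tilde\phi$ is bounded, we may discard events whose probability is smaller than every power of $w$. We therefore assume that $\|\tilde\phi\|\le Cw^2$. The Lipschitz property then gives $\|\tilde\phi\|_\infty\le Cw^{4/3}$.

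*Optimality conditions.* Let $\tilde g=f+\tilde\phi$, and write $\tilde g'(x)=L\,\pi((x,1])$ for a probability measure $\pi$ on $[0,1]$. Put
$$G(t)=\varsigma\mathbb B(t)-\int_0^t\tilde\phi,\qquad P_0(t)=\int_0^tG-\min_s\int_0^sG.$$
Then $G(0)=G(1)=0$ and $\int\tilde g\,dG=-L\int(\int_0^tG)\,\pi(dt)$. Optimality therefore forces $\pi$ to live on the set $\mathcal Z=\{P_0=0\}$. On $\mathcal Z$ we have $G=0$, and $\tilde g$ is affine on each gap of $\mathcal Z$.

On a gap containing 0 or 1, the slope of $\tilde g$ is $L$ or 0, respectively. There $\tilde\phi'$ has constant sign and $|\tilde\phi'|\ge c$, so such a gap has length at most $Cw^{4/3}$.

*Local bound.* For $x\in[0,1]$, let $\xi_x$ be the least number $\xi\ge1$ such that
$$\varsigma|\mathbb B(t)-\mathbb B(x)|\le\xi w^2(w+|t-x|)\quad\text{for all }t.$$
By Brownian scaling, $\xi_x$ has Gaussian tails, uniformly in $x$ and $w$.

Consider a gap with both ends in $\mathcal Z$, with length $\ell$ and midpoint $t_0$. The function $\tau(t)=|t-t_0|-\ell/4$ is orthogonal to affine functions on the gap, and integration by parts gives $\int\tau\,dG=2P_0(t_0)\ge0$. Since $\tilde\phi''=-f''\ge c$ on the gap,
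$$\frac{c\,\ell^4}{192}\le\int\tau\tilde\phi\le\varsigma\int\tau\,d\mathbb B\le C\ell\,\xi_xw^2\{w+\ell+\operatorname{dist}(x,\text{gap})\}.$$
Let $a\ge C_1\xi_xw$, with $C_1$ large. It follows that every subinterval of $[0,1]\cap[x-10a,x+10a]$ of length $a$ meets $\mathcal Z$.

A subinterval of length $3a$ then contains points $t_1,t_2\in\mathcal Z$ with $t_2-t_1\ge a$. As $G(t_1)=G(t_2)=0$, it contains a point where $|\tilde\phi|\le Ca^2$. Suppose that $[x-10a,x+10a]\subset[0,1]$, and choose such points in $x\pm[2a,5a]$ and $x\pm[7a,10a]$. Concavity of $\tilde\phi-C(\cdot-x)^2$ yields
$$|\tilde\phi|\le Ca^2\quad\text{on }[x-a,x+a]. \tag{S.6}$$
Consequently $E\tilde\phi(x)^4\le Cw^8$ for $x\in[a_0,1-a_0]$, where $a_0=w\log(1/w)$.

*The ends.* Apply the same argument with $x=0$ and $a=a_0$. The two points on the right give $\tilde\phi\le Ca_0^2$ on $[0,2a_0]$. A point $t\in\mathcal Z\cap[a_0,2a_0]$ gives $|\int_0^t\tilde\phi|\le Ca_0^3$. Hence $\int_0^{a_0}|\tilde\phi|\le Ca_0^3$, and
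$$\int_0^{a_0}\tilde\phi^2\le Ca_0^3w^{4/3}=o(w^4).$$
The right end is treated in the same way. Together with the fourth moment bound, this proves (S.5).

*The limit.* By compactness, assume that $f$ converges in $C^2$. Fix $x\in(0,1)$, and put $w_1=(24\varsigma/|f''(x)|)^{2/5}$ and $s_1=\varsigma w_1^{-1/2}$. By (S.6), the convex functions
$$\Gamma(t)=-\{\tilde g(x+w_1t)-f(x)-f'(x)w_1t\}/s_1=12t^2-\tilde\phi(x+w_1t)/s_1+o(1)$$
are tight for locally uniform convergence. Let
$$\mathbb W_1(t)=-w_1^{-1/2}\{\mathbb B(x+w_1t)-\mathbb B(x)\},\qquad P_1(t)=P_0(x+w_1t)/(s_1w_1^2).$$
Then
$$P_1'(t)=P_1'(0)+\int_0^t\Gamma-\mathbb W_1(t)-4t^3+o(1).$$
Both $P_1(0)$ and $P_1'(0)$ are tight, because $P_1$ and $P_1'$ vanish together at a tight distance from 0.

Any subsequential limit of $P_1$ is therefore of the form $H_1-\mathbb Y\ge0$. Here $H_1''$ is the limit of $\Gamma$, so it is convex, and it is affine wherever $H_1>\mathbb Y$. Uniqueness of the invelope gives $H_1=H$. Hence $\tilde\phi(x)/s_1\xrightarrow{d}-H''(0)$. The fourth moment bound and dominated convergence give $v_0<\infty$ and the first limit.

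Let $V(\varsigma)$ be the maximal value. By the envelope theorem, $V(\varsigma)/\varsigma$ has derivative $\|\tilde\phi\|^2/(2\varsigma^2)$. Its mean tends to 0 with $\varsigma$, by the global bound. Integration gives $\varsigma^{-8/5}EV\to\frac56v_0\int|f''|^{2/5}$. The second limit follows from $\varsigma\int\tilde\phi\,d\mathbb B=V+\frac12\|\tilde\phi\|^2$.

Finally, take bumps of width about $w$ and height $aw^2$, with the signs of their integrals against $d\mathbb B$. They give $EV\ge(ca-a^2)w^4$ for small $a$. Thus $v_0>0$. □

**LEMMA S3.** *Under Assumption A5, the following hold for every $r>0$.*

*(a) $\sup\{W(\Delta):\Delta\in\mathcal D,\|\Delta\|\le r\}\le\sqrt N\{\omega(r)+o_p(1)\}$.*

*(b) For every $\omega_1<\omega(r)$, there are $T,\eta_*>0$ such that $P(\sup_{\mathcal K}W\ge\omega_1\sqrt N)\to1$, where*
$$\mathcal K=\{\Delta\in\mathcal D:\|\Delta\|\le r,\ \|\Delta\|_*\le T,\ \Delta_j=0\text{ for }j\le\eta_*p\}.$$

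*Proof.* Choose $s$ with $\kappa s^{8/5}=r^2$. Let $\tilde\Delta$ maximize $sW(\Delta)/\sqrt N-\frac12\|\Delta\|^2$ over $\mathcal D$. Its components are independent, and are rescaled copies of $\tilde\phi$ with $\varsigma=sh^{5/2}$. Lemma S2 and Chebyshev's inequality give
$$\|\tilde\Delta\|\xrightarrow{p}r,\qquad W(\tilde\Delta)/\sqrt N\xrightarrow{p}\tfrac43r^2/s=\omega(r).$$
Part (a) follows from the optimality of $\tilde\Delta$.

For (b), construct $\tilde\Delta$ with some $r'<r$ such that $\omega(r')>\omega_1$. Apply Lemma S1 with $t=T/(8\sqrt p)$, centre the results, and set the first $\lfloor\eta_*p\rfloor$ components to zero. The squared distance moved is at most
$$C\sum_j\int\tilde\Delta_j^2\,1\{|\tilde\Delta_j|>t\}+\sum_{j\le\eta_*p}\|\tilde\Delta_j\|^2 .$$
By Lemma S2, its limiting mean is arbitrarily small when $T$ is large and $\eta_*$ is small. By (S.3), with probability at least $1/2$ the new element lies in $\mathcal K$ and has $W\ge\frac12\{\omega(r')+\omega_1\}\sqrt N$. Concentration of $\sup_{\mathcal K}W$ finishes the proof. □

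By monotonicity, part (a) holds uniformly over bounded $r$.

**LEMMA S4.** *Let $\zeta_{ij}$, for $i\le m$ and $j\le p$, be independent centred processes, and put $\zeta_i=\sum_j\zeta_{ij}$.*

*(a) Suppose that $\zeta_{ij}(d)$ is linear in $d_j$ and sub-Gaussian with parameter $2\|d_j\|_\infty$. Then*
$$E\sup\Big\{\sum_i|\zeta_i(d)|:d\in\mathcal D-\mathcal D,\ \|d\|_*\le\varepsilon\Big\}\le C(m\varepsilon+\varepsilon^{3/4}\sqrt{mN}).$$

*(b) Let $\zeta'_{ij}$ be another independent centred array. Suppose that both arrays are indexed by a finite set $\mathcal T$, with $m+\log\#\mathcal T\le KN$. Suppose also that, for all $i$ and all $t,t'\in\mathcal T$,*
$$\sum_j\Big\{\big|E\zeta_{ij}(t)\zeta_{ij}(t')-E\zeta'_{ij}(t)\zeta'_{ij}(t')\big|+E|\zeta_{ij}(t)|^3+E|\zeta'_{ij}(t)|^3\Big\}\le\vartheta .$$
*Let $\psi$ be bounded, with three bounded derivatives. Then, for all $y\in\mathbb R^m$ and $\beta\ge1$, replacing $\zeta$ by $\zeta'$ changes $E\min_t\sum_i\psi(y_i+\zeta_i(t))$ by at most $KN(2/\beta+C_{\psi,\beta}\,\vartheta)$. For fixed $K$, this can be made $o(N)$ if $\vartheta\to0$.*

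*Proof.* (a) We have $E|\zeta_i(d)|\le2\varepsilon$. Symmetrization and contraction bound the centred supremum by
$$C\sum_jE\sup_{d_j}\Big|\sum_ie_i\zeta_{ij}(d)\Big|,$$
where the $e_i$ are random signs. By Dudley's bound, each term is at most $C\sqrt{m/p}\int_0^\varepsilon(t^{-1/2}/h)^{1/2}dt$. Sum over $j$.

(b) Replace the minimum by $-\beta^{-1}\log\sum_t\exp(-\beta\,\cdot)$, at a cost of at most $KN/\beta$ for each array. Exchange the rows one at a time. Given the other rows, the dependence on row $i$ is through
$$\Phi(x)=-\beta^{-1}\log\sum_t\nu_t\,e^{-\beta\psi(y_i+x_t)},$$
where the probability vector $\nu$ does not involve row $i$. Since $\psi$ is bounded,
$$|\partial_t\partial_{t'}\Phi|\le C_{\psi,\beta}(\nu_t1_{t=t'}+\nu_t\nu_{t'}),\qquad |D^3\Phi[v,v,v]|\le C_{\psi,\beta}\sum_t\nu_t|v_t|^3 .$$
Exchange the $p$ summands of the row one at a time, expanding to second order. The vector $\nu$ is the same throughout, so the total error for the row is at most $C_{\psi,\beta}\vartheta$. □

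**LEMMA S5.** *Let $\mathcal R=\{(b,r):r\ge0,\ E(b+rZ)_-^{\alpha+2}\le Br^{3/2}\}$. Then $r$ is bounded on $\mathcal R\cap\{b\le0\}$. The coordinate $b$ is minimized over $\mathcal R$ at the single point*
$$r_*=\{B/m_\alpha(c_\alpha)\}^{2/(2\alpha+1)},\qquad b_*=-c_\alpha r_*,$$
*where the constraint holds with equality. Moreover, $c_\alpha$ is unique and continuous in $\alpha$.*

*Proof.* If $r=0$, the constraint says that $b\ge0$. If $r>0$ and $b=-cr$, it says that $r\le\{B/m_\alpha(c)\}^{2/(2\alpha+1)}$. This proves the first claim.

The function $c\,m_\alpha(c)^{-2/(2\alpha+1)}$ vanishes at 0 and at $\infty$, locally uniformly in $\alpha$. It therefore has a maximizer, and its maximizers correspond to the minimizers of $b$.

After taking $(\alpha+2)$-th roots, the constraint compares a convex function of $(b,r)$ with a strictly concave function of $r$. The midpoint of two distinct minimizers would satisfy it strictly, and $b$ could then be lowered. This proves uniqueness, and continuity follows. □

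Note that $\sigma_n/\delta\to r_*$.

### S1.3. Construction of a low envelope

**PROPOSITION S1.** *Let $\varepsilon>0$, and suppose that Assumptions A1–A3 and A5 hold. With probability tending to one, some candidate with $b\le b_*+3\varepsilon$ violates no row.*

*Proof.* *Step 1: few violations.* By (S.2) and Lemma S5,
$$\omega_0^2:=\int_0^\infty E(t+b_*+\varepsilon+r_*Z)_-^2\,d(t^\alpha)<\omega(r_*)^2 .$$
Take $T,\eta_*$ and $\mathcal K$ from Lemma S3(b), with $r=r_*$ and some $\omega_1\in(\omega_0,\omega(r_*))$. Fix $M\ge1$. Put $I=\{i:u_i\le M\}$ and $y_i=u_i+b_*+\varepsilon$, and condition on the $u_i$. By (S.1), with probability tending to one,
$$\#I\le2M^\alpha N,\qquad \sum_{i\in I}E(y_i+r_*Z)_-^2\le N\{\omega_0^2+o(1)\}.$$

By the minimax theorem, $\min_{\mathcal K}\sum_{i\in I}\{y_i+W_i(\Delta)\}_-=-\inf_v\sup_\Delta A$, where $v\in[0,1]^I$. In $A'$, choose the maximizer $\Delta^\circ$ of $W$ over $\mathcal K$. This gives
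$$A'\ge|v|\Big\{W(\Delta^\circ)-\Big(\sum_{i\in I}(y_i+\|\Delta^\circ\|Z_i)_-^2\Big)^{1/2}\Big\}.$$
Here $\|\Delta^\circ\|\le r_*$ is independent of the $Z_i$, and $E(y+rZ)_-^2$ increases with $r$. The expression in braces is therefore positive with probability tending to one. Its negative part has second moment $O(N)$. Thus (S.4) gives
$$E\min_{\mathcal K}\sum_{i\in I}\{y_i+W_i(\Delta)\}_-=o(N).$$

For $\tau>0$, let $\psi(x)=1/(1+e^{(x+\varepsilon)/\tau})$, so that $\psi(x)\le e^{-\varepsilon/\tau}+x_-/\tau$. Pass to a fine net by Lemma S4(a). Then replace $W_i(\Delta)$ by $\Delta(\mathbf X_i)$ using Lemma S4(b), for which $\vartheta\le CT^3/\sqrt p$. We obtain
$$E\min_{\mathcal K}\sum_{i\in I}\psi\{y_i+\Delta(\mathbf X_i)\}\le2M^\alpha e^{-\varepsilon/\tau}N+o(N). \tag{S.7}$$

Let $\check\Delta$ attain this minimum, and let $\check\Delta^{(i)}$ attain it when row $i$ is omitted. Comparing the two optimality inequalities shows that the loss of row $i$ is no larger at $\check\Delta$ than at $\check\Delta^{(i)}$. As $\psi$ is strictly decreasing, $\check\Delta(\mathbf X_i)\ge\check\Delta^{(i)}(\mathbf X_i)$. Hoeffding's lemma then gives $Ee^{-\check\Delta(\mathbf X_i)}\le e^{T^2/2}$. The same bound holds for $i\notin I$, by independence.

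Define the slacks $z_i=u_i+b_*+2\varepsilon+\check\Delta(\mathbf X_i)$. By (S.1), unconditionally,
$$E\sum_{i\le n}e^{-z_i}\le C_0N,\qquad E\sum_{i\notin I}e^{-z_i}\le C_0Ne^{-M/2}, \tag{S.8}$$
where $C_0$ does not depend on $M$ or $\tau$. A row $i\in I$ with $z_i<0$ contributes at least $1/2$ to the sum in (S.7). Given $\eta_0>0$, take $M$ large and then $\tau$ small. For large $n$, with probability at least $1-\eta_0$, at most $\eta_0^{10}N$ slacks are negative. The inputs $j\le\eta_*p$ have not been used so far.

*Step 2: repair with unused inputs.* Take $\eta_0<\min(\eta_*,\varepsilon)/4$ small. We run one round for each of $\eta=\eta_0,\eta_0/2,\dots$, as long as $\eta\ge p^{-1/8}$. A round requires that $V=\{i:z_i<0\}$ have at most $\eta^{10}N$ elements. Otherwise we stop and declare failure. The round adds $\eta$ to $b$, takes $\lceil\eta p\rceil$ unused inputs $j$, and sets
$$\Delta_j=\frac{\eta^{3/2}}{\sqrt p}\sum_l\operatorname{sign}(\Sigma_{jl})\,\chi_l\in\mathcal D_j,\qquad \Sigma_{jl}=\sum_{i\in V}\chi_l(X_{ij}).$$

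Condition on the past, and let $\ell=\#V/J\le\eta^{10}p$. We have $E\Sigma_{jl}^2=c\ell$ and $E\Sigma_{jl}^4\le C(\ell+\ell^2)$. Hölder's inequality gives $E|\Sigma_{jl}|\ge c\min(\ell,\sqrt\ell)$. For $i\in V$, symmetry gives
$$E\Delta_j(X_{ij})=\eta^{3/2}p^{-1/2}E|\Sigma_{jl}|/\ell.$$
Hence the total contribution of the new components to row $i\in V$ has mean at least
$$c\min(\eta^{5/2}\sqrt p,\ \eta^{-5/2})\ge1/\eta .$$
For $i\notin V$ its mean is zero. The new components are independent. By Hoeffding's lemma, the new slacks satisfy, for $s>0$,
$$Ee^{-sz_i'}\le\exp\{-sz_i-s\eta-s\eta^{-1}1_{i\in V}+s^2\eta^4\}.$$

With $s=1$, this shows that the first bound in (S.8) is preserved. Now use $s=1$ for $i\in V$ and $s=\eta^{-2}$ for $i\notin V$. This gives $E(e^{-z_i'};z_i'<0)\le e^{1-1/\eta}e^{-z_i}$. Averaging over the past, restricted to the event that the round takes place,
$$E\sum_{i:z_i'<0}e^{-z_i'}\le C_0Ne^{1-1/\eta}. \tag{S.9}$$
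By Markov's inequality, the total probability of failure is at most $\eta_0+\sum_\eta C_0e^{1-1/\eta}(2/\eta)^{10}$. This tends to 0 with $\eta_0$. The rounds use at most $3\eta_0p$ inputs and raise $b$ by at most $2\eta_0$. By (S.9), the final slacks satisfy
$$\sum_i(z_i)_-^{3/2}=O_p\{N\exp(-p^{1/8}/2)\}.$$

*Step 3: the last violations.* Take one more unused input $j$. Put $a_i=\sqrt p\,h^2(z_i)_-$ and $c_0=\frac12\min|f_j''|$, and let
$$t(x)=\max_i\{a_i-c_0(X_{ij}-x)^2\}_+ .$$
The tangent to $f_j$ at $x$, raised by $t(x)$, lies above $f_j$ and above every point $(X_{ij},f_j(X_{ij})+a_i)$. The infimum of these lines is concave, has slopes in $[0,L]$, and is at most $f_j+t$.

Replacing $f_j$ by this infimum removes all violations. After centring, it raises $b$ by at most
$$\frac{\int t}{\sqrt p\,h^2}\le Cp^{1/4}h\sum_i(z_i)_-^{3/2}=O_p\{p^{5/4}\exp(-p^{1/8}/2)\}=o_p(1).$$
Since $\eta_0$ can be arbitrarily small, the proposition follows. □

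### S1.4. An inequality satisfied by all near-envelopes

Call a candidate *admissible* if it violates at most $2k$ rows.

**PROPOSITION S2.** *Fix $Q>0$, and suppose that Assumptions A1–A5 hold. There are deterministic sets $\mathcal P_n$ of candidates with $\|D\|_1\le Q$ that have the following properties.*

*(a) With probability tending to one, $\mathcal P_n$ contains every admissible $D$ with $\|D\|_1\le Q$.*

*(b) Every sequence $D_n\in\mathcal P_n$ has a subsequence along which $D_n(\mathbf X)_-$ is uniformly integrable and $D_n(\mathbf X)\xrightarrow{d}S_0+r_0Z$. Here $r_0\ge0$, the variable $S_0$ is integrable and independent of $Z$, and*
$$E(S_0+r_0Z)_-^{\alpha+2}\le Br_0^{3/2}. \tag{S.10}$$

*Proof.* Constants may depend on $Q$.

*Step 1: separating the large values.* Let $\|D\|_1\le Q$. Then $|b|\le Q$, and the Marcinkiewicz–Zygmund inequality gives $E\{\sum_j\Delta_j(X_j)^2\}^{1/2}\le C$. The sum $\sum_j\Delta_j(X_j)^2\wedge1$ has variance at most its mean, so its mean is bounded. For $t\ge2C$ we have $P(\max_j|\Delta_j|>t)\le1/2$, and hence
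$$\sum_jP(|\Delta_j|>t)\le2P(\max_j|\Delta_j|>t).$$
Integrating over $t\ge 2C$ and combining the two bounds gives
$$\sum_j\int\Delta_j^2\wedge|\Delta_j|\le C. \tag{S.11}$$

Let $E_j=\{|\Delta_j|>\theta\}$. By (S.11), the sum of $\theta^2\sum_j|E_j|$ over dyadic $\theta\le1$ is bounded. We can therefore choose a dyadic $\theta\in[p^{-1/20},p^{-1/40}]$ with
$$\theta^2\sum_j|E_j|\le C/\log p. \tag{S.12}$$
Let $\bar\Delta\in\mathcal D$ consist of the centred truncations $\Delta_j^\theta$ from Lemma S1. By (S.11) and (S.12), $\|\bar\Delta\|\le C$.

Round $\|\bar\Delta\|$ and $b$ up to multiples $r$ and $b^\circ$ of $1/p$. From a fixed $p^{1/8}$-net of $\mathcal D$, choose $\Theta$ with $\|\Delta_j-\Theta_j\|_\infty\le p^{-3/8}$ for all $j$. We call $(\theta,\Theta,b^\circ,r)$ the *pattern* of $D$. There are only $e^{o(N)}$ patterns.

The pattern determines the sets $A_j=\{|\Theta_j|>2\theta\}$. We have $A_j\subset E_j$, and $|\Delta_j|\le3\theta$ off $A_j$. Let $\Pi_j\phi$ equal $\phi$ on $A_j$, and equal the average of $\phi$ over $A_j^c$ elsewhere. This is conditional expectation given the information $\mathcal A$ that reveals $X_j$ exactly when $X_j\in A_j$. Write
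$$D=S+\zeta+e,\qquad S=b^\circ+\sum_j\Pi_j\Theta_j,\qquad \zeta=\sum_j\zeta_j,\qquad \zeta_j(\Delta)=\Delta_j-\Pi_j\Delta_j .$$
The function $S$ depends only on the pattern.

Let $\nu(\mathbf x)=\#\{j:x_j\in A_j\}$. Since $\Delta_j-\Theta_j$ has integral zero, its average over $A_j^c$ is at most $2p^{-3/8}|A_j|$ in absolute value. Thus
$$|e|\le p^{-1}+p^{-3/8}\Big(\nu+2\sum_j|A_j|\Big).$$
It follows that $\|e\|\to0$, and that $|e|\le p^{-1/4}$ on the set
$$\mathcal G=\{\nu\le\theta^{-2}(\log p)^{-1/2}\}.$$
By (S.12) and Chernoff's bound, $P(\mathcal G^c\mid X_j)\le\exp(-p^{1/30})$ for each $j$ and large $p$. Each summand of $S$ has bounded $L_1$ norm, so
$$E(1+|S|;\mathcal G^c)\to0. \tag{S.13}$$

Given $\mathcal A$, the $\zeta_j$ are independent, centred and bounded by $6\theta$. Let $\Delta$ and $\Delta'$ have the same pattern, with corresponding sets $E_j$ and $E_j'$. Compare the law of $(\Delta_j,\Delta_j')$ on $A_j^c$ with the law of $(\Delta_j^\theta,\Delta_j'^\theta)$ on $[0,1]$. Both live on $[-4\theta,4\theta]^2$, and their total variation distance is at most $6|E_j|+5|E_j'|$. Consequently, on $\mathcal G$,
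$$\sum_j\Big|E\{\zeta_j(\Delta)\zeta_j(\Delta')\mid\mathcal A\}-\int\bar\Delta_j\bar\Delta_j'\Big|\le C\theta^2\Big\{\nu+\sum_j(|E_j|+|E_j'|)\Big\}\le\frac C{\sqrt{\log p}}. \tag{S.14}$$
On $\mathcal G$ we also have
$$\sum_j\{E(|\zeta_j|^3\mid\mathcal A)+\|\bar\Delta_j\|^3\}\le C\theta. \tag{S.15}$$

*Step 2: excluding patterns.* Fix an integer $M\ge2$, on which constants may now depend. Put $y^M=y\vee(-M)$, and define
$$\Psi_{r,M}(y)=E\big[\{(y^M+rZ)_-\wedge M\}^2\big],\qquad \Lambda_M=\frac nNE\big[\Psi\,1\{\Psi>1/M\}\,1_{\mathcal G}(\mathbf X_1)\big],$$
where $\Psi=\Psi_{r,M}(u_1+S(\mathbf X_1))$. We claim that, with probability tending to one, the pattern of every admissible $D$ with $\|D\|_1\le Q$ satisfies
$$\Lambda_M\le\omega(r)^2+3/M. \tag{S.16}$$

Fix a pattern that breaks (S.16), and let $\mathcal T$ be the set of its $\Delta$'s. Put $y_i=u_i+S(\mathbf X_i)$. Consider the rows with $\mathbf X_i\in\mathcal G$ and $\Psi_{r,M}(y_i)>1/M$. By Chernoff's bound, with probability at least $1-e^{-cN}$, their values $\Psi_{r,M}(y_i)$ sum to more than $N\{\omega(r)^2+2/M\}$. Let $I$ be the shortest initial segment of these rows that does so. Then $\#I\le CN$. Condition on all $u_i$ and on the information $\mathcal A$ for every row. This fixes $I$ and the $y_i$.

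First consider the Gaussian slacks $z_i(\Delta)=y_i^M+W_i(\bar\Delta)$, for $i\in I$. Apply the second inequality of (S.4) to the vector $y^M$ and the set $\{\bar\Delta:\Delta\in\mathcal T\}$. We have $M\sum_iz_i(\Delta)_-=-\inf_vA$. Choosing $v_i=(y_i^M+rZ_i)_-\wedge M$ gives
$$-A'\ge|v|\Big\{|v|-\sup_{\mathcal T}W(\bar\Delta)-p^{-1}\Big(\sum_iZ_i^2\Big)^{1/2}\Big\}.$$
With probability tending to one, $|v|^2\ge N\{\omega(r)^2+1/M\}$. By Lemma S3(a), the right side then exceeds $cN$ with probability tending to one. The choice $v=0$ is always available, so
$$E\inf_{\mathcal T}\sum_{i\in I}z_i(\Delta)_-\ge cN.$$

Chevet's inequality, (S.3) and concentration give $E\sup_{\mathcal T}\sum_iz_i(\Delta)_-^2\le CN$. For any $\eta>0$,
$$\sum_i(z_i)_-\le\eta\,\#I+\Big\{\sum_i(z_i)_-^2\Big\}^{1/2}\big(\#\{i:z_i\le-\eta\}\big)^{1/2}.$$
For a small fixed $\eta$, the Cauchy–Schwarz inequality now gives $E\inf_{\mathcal T}\#\{i:z_i(\Delta)\le-\eta\}\ge cN$. Choose a smooth $\psi$ with $1_{(-\infty,-\eta]}\le\psi\le1_{(-\infty,-\eta/2]}$. Since $y_i\le y_i^M$,
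$$E\inf_{\mathcal T}\sum_{i\in I}\psi\{y_i+W_i(\bar\Delta)\}\ge cN .$$

This bound also holds on an $\varepsilon$-net contained in $\mathcal T$. By (S.14), (S.15) and Lemma S4(b), we may replace $W_i(\bar\Delta)$ on the net by $\zeta(\Delta)(\mathbf X_i)$, at a cost of $o(N)$. By Lemma S4(a), returning from the net to $\mathcal T$ costs at most $C\varepsilon^{3/4}N$. For a small fixed $\varepsilon$, therefore,
$$E\inf_{\mathcal T}\sum_{i\in I}\psi\{y_i+\zeta(\Delta)(\mathbf X_i)\}\ge cN .$$

Changing one row changes this infimum by at most 1. By McDiarmid's inequality, it exceeds $cN/2>2k$ with probability at least $1-e^{-c'N}$. Every row with a nonzero term has $u_i+D(\mathbf X_i)\le-\eta/2+p^{-1/4}<0$. On this event, no candidate with the given pattern is admissible. All bounds are uniform over the $e^{o(N)}$ patterns, so a union bound proves the claim.

Choose $M_n\to\infty$ slowly enough. Let $\mathcal P_n$ consist of the candidates with $\|D\|_1\le Q$ whose pattern satisfies (S.16) for $2\le M\le M_n$. Then (a) holds.

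*Step 3: passing to the limit.* Constants are again free of $M$. Let $D_n\in\mathcal P_n$. Since $S+e=E(D\mid\mathcal A)$, we have $\|S\|_1\le Q+o(1)$. Along a subsequence, $r\to r_0$ and $S\xrightarrow{d}S_0$, with $S_0$ integrable. By (S.13)–(S.15), Lyapunov's theorem applies conditionally on $\mathcal A$. It gives $D_n(\mathbf X)\xrightarrow{d}S_0+r_0Z$, with $Z$ independent of $S_0$.

The integrand in $\Lambda_M$ is a nonnegative, lower semicontinuous function of $(r,u_1+S)$. Apply Fatou's lemma to (S.16), using (S.1) and (S.13), and then let $M\to\infty$. This gives
$$E\int_0^\infty(t+S_0+r_0Z)_-^2\,d(t^\alpha)\le\omega(r_0)^2,$$
which is (S.10), by (S.2).

Since $\zeta+e$ is bounded in $L_2$, it remains to show that $S_-$ is uniformly integrable. For $y\le-M$ we have $\Psi_{r,M}(y)\ge M^2/2$. Hence (S.16) implies that
$$\delta^{-\alpha}E\big[F\{\delta(S_--M)\};\mathcal G\big]\le C/M^2 .$$
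Fix $K>0$. On $[0,K]$ we have $F(t)\ge c_Kt^\alpha$. Because $\alpha\ge1$, it follows that
$$E(S_-;\ 2M\le S_-\le K/\delta,\ \mathcal G)\le C_K/M^2.$$
Next, $\|\Delta_j\|_\infty\le L/\delta$. So (S.11) gives $\|D\|^2\le C/\delta$, and hence $\|S\|^2\le C/\delta$. Thus $E(S_-;S_->K/\delta)\le C/K$. Together with (S.13), we obtain
$$\limsup_nE(S_-;S_-\ge2M)\le C_K/M^2+C/K.$$
Let $M\to\infty$, and then $K\to\infty$. □

### S1.5. The main results

**Proof of Theorem 3.1:**

Write $\log\hat\rho=\log\rho+\delta\hat D$, and let $\hat b$ be the mean of $\hat D$. By Assumption A4, $\hat D$ is admissible. Any candidate that violates no uncontaminated row is feasible for (2.2). Hence $\hat b\le0$, and Proposition S1 gives $\hat b\le b_*+o_p(1)$.

First, we bound $\|\hat D\|_1$. Consider a limit in Proposition S2(b) of candidates with means $b_n\le0$. Uniform integrability of the negative parts and Fatou's lemma give
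$$ES_0\le\liminf b_n. \tag{S.17}$$
By (S.10) and Jensen's inequality, $(ES_0,r_0)\in\mathcal R$. Lemma S5 then bounds $r_0$ independently of $Q$. Therefore
$$\limsup\|D_n\|_1\le2E(S_0+r_0Z)_-\le2(Br_0^{3/2})^{1/(\alpha+2)}\le C_2,$$
where $C_2$ does not depend on $Q$.

Take $Q=C_2+1$. For large $n$, no member of $\mathcal P_n$ has both $b\le0$ and $\|D\|_1=Q$. If $\|\hat D\|_1>Q$, however, then $Q\hat D/\|\hat D\|_1$ has both properties. It is a candidate by convexity, and it is admissible because $u_i\ge0$. Proposition S2(a) now gives
$$P(\|\hat D\|_1\le Q)\to1. \tag{S.18}$$

Second, we identify the limit. For some $\varepsilon_n\to0$, with probability tending to one, $\hat D$ belongs to the deterministic set $\{D\in\mathcal P_n:b\le b_*+\varepsilon_n\}$. Take any sequence from these sets, and a subsequence as in Proposition S2(b). Then $(ES_0,r_0)\in\mathcal R$, and $ES_0\le b_*$ by (S.17). Lemma S5 forces $ES_0=b_*$ and $r_0=r_*$. Hence
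$$Br_*^{3/2}=E(b_*+r_*Z)_-^{\alpha+2}\le E(S_0+r_*Z)_-^{\alpha+2}\le Br_*^{3/2}.$$
The function $s\mapsto E(s+r_*Z)_-^{\alpha+2}$ is strictly convex, so $S_0=b_*$ almost surely.

Thus $D_n(\mathbf X)\xrightarrow{d}N(-c_\alpha r_*,r_*^2)$, and (S.17) gives $b_n\to b_*$. Since $E|D_n|=b_n+2E(D_n)_-$, the first absolute moments converge as well. This is convergence in the Wasserstein-1 distance. Dividing by $\sigma_n/\delta\to r_*$ proves the first assertion.

Finally, let $\psi$ be bounded and Lipschitz. As $N=o(n)$, Hoeffding's inequality shows that $n^{-1}\sum_i\psi\{D(\mathbf X_i)\}-E\psi\{D(\mathbf X)\}$ tends to zero in probability, uniformly over an $\varepsilon$-net of the candidates with $|b|\le Q$. Lemma S4(a), with $m=n$, extends this to all such candidates as $\varepsilon\to0$. Replacing $k=o(n)$ inputs does not affect the limit. This proves the statement on the empirical distribution. □

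**Proof of Corollary 3.1:**

Both subsamples satisfy Assumptions A1–A5. Put $q=2^{2/(2\alpha+1)}$. Halving the sample size multiplies $\sigma_n$ by $q+o(1)$. By Theorem 3.1,
$$\sigma_n^{-1}(\hat\mu_1-\mu,\ \hat\mu_2-\mu,\ \hat\mu_4-\mu)\xrightarrow{p}-c_\alpha(1,q,q^2).$$
Hence $\hat q\xrightarrow{p}q$, $\hat\alpha\xrightarrow{p}\alpha$ and $\hat\beta/\sigma_n\xrightarrow{p}c_\alpha$. Continuity of $c_\alpha$ gives $\hat\sigma/\sigma_n\xrightarrow{p}1$.

Both coverage statements follow from Theorem 3.1 and Slutsky's theorem. For the second, note that every unreplaced observation satisfies
$$\log\{Y_i/\hat\rho(\mathbf X_i)\}-\log R_i=\log\rho(\mathbf X_i)-\log\hat\rho(\mathbf X_i).$$
□

**Proof of Theorem 3.2:**

(a) The proof of Proposition S2 uses Assumption A5 only through Lemma S3(a). By (S.3), that bound holds for arbitrary $f_j\in\mathcal F$ if $\kappa$ is replaced by a large constant depending on $L$. The derivation of (S.18) uses only Proposition S2, Lemma S5 and $\hat b\le0$. Thus (S.18) holds along every sequence of frontiers with the same $Q$, which gives uniformity.

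(b) Fix a smooth $f\in\mathcal F$ with $0<f'<L$ and $f''<0$. Let $\rho_0$ be the frontier with every $f_j=f$. For signs $s=(s_{jl})$ and a small $a>0$, define
$$\log\rho_s=\log\rho_0+\tau\xi_s,\qquad \tau=a\delta,\qquad \xi_s(\mathbf x)=p^{-1/2}\sum_{j,l}s_{jl}\chi_l(x_j).$$
These frontiers belong to the model, and each $\xi_s(\mathbf X)$ is sub-Gaussian with parameter 1.

By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ sign arrays that differ pairwise in at least a quarter of their entries. For any two of them, $\|\xi_s-\xi_{s'}\|\ge c$. Their fourth moments are bounded, so also $\|\xi_s-\xi_{s'}\|_1\ge c$.

Let $\varphi$ be the gamma density, and let $\varphi_x=\varphi(\cdot+x)$. Given $\mathbf X$, the variable $\log\rho_0(\mathbf X)-\log Y$ has density $\varphi_{\tau\xi_s(\mathbf X)}$. We use two standard facts about the Hellinger distance $d_H$. For $\alpha<2$,
$$d_H^2(\varphi_x,\varphi_{x'})\le C|x-x'|^\alpha$$
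(Ibragimov and Has'minskii, 1981, Chapters V–VI). For any two densities,
$$\mathrm{KL}(g_1\|g_2)\le C(1+\log\sup g_1/g_2)\,d_H^2(g_1,g_2)$$
(Birgé and Massart, 1998).

Put $\bar\varphi=\sum_{m\ge1}2^{-m}\varphi_{m\tau}$. Suppose that $|x|\le m\tau$ and $\tau\le1$. Since $\alpha\ge1$, we have $\varphi_x\le e^{Cm\tau}\varphi_{m\tau}\le e^{C'm}\bar\varphi$. Convexity of $d_H^2$ gives $d_H^2(\varphi_x,\bar\varphi)\le C(m\tau)^\alpha$. Hence
$$\mathrm{KL}(\varphi_x\|\bar\varphi)\le Cm^{1+\alpha}\tau^\alpha.$$

Take $m=1+\lfloor|\xi_s(\mathbf X)|\rfloor$ and average over $\mathbf X$. The law of the sample under each $\rho_s$ then has divergence at most $Cn\tau^\alpha\le Ca^\alpha N$ from one common law. For small $a$, this is below $N/32$. By Fano's inequality, every estimator has error at least $c\tau/2$ with probability at least $1/2$ under one of these frontiers, for all large $n$. □
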